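# Bayesian Feedforward Neural Networks With a Best Fit at Infinity: Exact Slow Learning Curves on Open Sets of Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Bayesian comparison of misspecified neural networks usually presumes a best parameter value around which the posterior concentrates. It is shown that this premise fails on open sets of regression functions, and the asymptotics that replace it there are determined. The setting is multi-output regression on a cube, with Gaussian noise of unknown covariance, fitted by one hidden layer of $m$ tanh units. For every $2\le k\le m$ there is a nonempty open set of continuous targets whose best fit is reached only when $k$ units merge and their output weights diverge. On this set, under a fixed isotropic Gaussian weight prior, the logarithmic score of the posterior predictive density falls short of the best fit by a constant times $n^{-1/k}$. The complexity penalty in the log evidence is a constant times $n^{1-1/k}$. The constants are identified, and the exact leave-one-out score is shown to register the shortfall. A gamma hyperprior on the weight decay restores the rate $1/n$, with a logarithmic penalty larger than that of BIC. For a Baire-generic target, each exponent $1/k$ occurs at infinitely many widths.**

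***Index Terms*— Feedforward neural network, Bayesian model selection, misspecification, evidence, learning curve, expected utility criterion.**

## I. Introduction

A network of given topology is almost never an exact description of actual data. Two quantities then govern its Bayesian assessment: how fast its predictions approach the best that the topology allows, and how much the evidence charges for its complexity.

The accepted orders are $1/n$ and $\log n$. If the Kullback-Leibler divergence has a nondegenerate interior minimizer, the posterior concentrates there and is asymptotically normal [3], [11], [22]. This underlies BIC [17] and MacKay's evidence framework [13]. It also underlies the procedure of Rossi and Vila [16], who compare multi-output networks by a sample-reuse logarithmic score. They stress that such networks are misspecified, question the usual independent Gaussian weight priors, and derive a normal-Wishart posterior approximation on a compact parameter set.

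Watanabe's theory [20] extends both orders to a large class of singular models. For an interior optimum and a positive prior, its coefficient of $\log n$ is at most that of BIC. An exception with rate $n^{-2/3}$ is given in [21], but it requires the truth to be placed so that the Hessian at the optimum vanishes. These analyses all concern optima at finite parameter values.

Approximation theory shows that such an optimum need not exist. Networks of a given size do not form a closed set [10], [15]. For some finite samples, least squares has no solution on a set of responses of positive measure [12], as happens in low-rank tensor approximation [8]. Limits of shallow tanh networks have recently been studied in [5], [9]. The closest work is that of Martinelli *et al.* [14]. They find numerically that training often follows channels along which units merge and output weights diverge. They expand the loss along two-unit channels, give a toy example whose optimum lies at the end of one, and remark that weight decay would prevent reaching it.

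The present paper proves that mergers of any number of units are *globally* optimal on *open* sets of targets, and computes the statistical consequences. With one hidden layer of $m\ge2$ tanh units and a Gaussian prior, each of the learning rates $n^{-1/2},n^{-1/3},\dots,n^{-1/m}$ occurs and persists under all small perturbations of the target. Neither the $1/n$ law nor the logarithmic penalty is therefore generic for such networks. To our knowledge, no learning curve with these properties was known for a network of fixed size.

Sections II and III set up the model and the criteria. Section IV describes the targets whose best fit lies at infinity. Section V treats Gaussian priors, hierarchical priors and likelihood-centred approximations. Section VI gives explicit cases. Appendix I states the classical results used, and Appendix II contains the proofs.

## II. Multi-output neural modeling framework

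The data $Z_n=(x_i,y_i)_{i\le n}$ are i.i.d. The input has a positive density on $\mathcal X=[-1,1]^l$, and
$$y=f_0(x)+\varepsilon,\qquad \varepsilon\sim N_d(0,\Sigma_0),$$
with $\varepsilon$ independent of $x$. The input law and the positive definite matrix $\Sigma_0=\Lambda_0^{-1}$ are fixed throughout. The target $f_0$ ranges over the space $\mathcal C$ of continuous maps $\mathcal X\to\mathbb R^d$, with the supremum norm.

The fitted model is $y\mid x\sim N_d(f(x,\theta),\Lambda^{-1})$, where
$$f(x,\theta)=c+\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j),\qquad \sigma=\tanh. \tag{1}$$
Here $c,a_j\in\mathbb R^d$, and $\theta\in\mathbb R^q$ collects all $q=d+m(d+l+1)$ weights and biases. With the unknown precision matrix $\Lambda$, there are $K=q+d(d+1)/2$ parameters.

Other notations:

- $\eta_j=(w_j,b_j)$ is the *node* of unit $j$, and $\tilde x=(x,1)$.
- $\varphi(f,\Lambda;x,y)=\frac12\|y-f(x)\|_\Lambda^2-\frac12\log|\Lambda|+\frac d2\log2\pi$ is the logarithmic loss.
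- $L(f,\Lambda)$ and $L_n(f,\Lambda)$ are its expectation and its sample mean.
- $L_*$ is the infimum of $L$ over the model.
- $\sim$ means that the ratio tends to one, in probability for random quantities.

Under every prior considered, $\Lambda$ is independent of $\theta$ and has a positive continuous density, for instance a Wishart density.

## III. The comparison criteria

Let $p(y|x,Z_n)$ be the posterior predictive density. Its shortfall in expected utility, on a new observation, is
$$G_n=-\mathrm E_{x,y}\log p(y|x,Z_n)-L_*. \tag{2}$$
The sample-reuse criterion of [4], [16], computed with exact predictive densities, is
$$U_n=\frac1n\sum_{i=1}^n\log p\big(y_i|x_i,Z_{n-1}(i)\big), \tag{3}$$
where $Z_{n-1}(i)$ omits observation $i$.

For the targets below, $L_*=L(f_*,\Lambda_*)$ for a unique limit $(f_*,\Lambda_*)$ of the model. The complexity penalty in the log evidence is then
$$\Omega_n=-\log p(y_{1:n}|x_{1:n})-nL_n(f_*,\Lambda_*). \tag{4}$$
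In a regular model, $G_n=O_p(1/n)$ and $\Omega_n=\frac K2\log n+O_p(1)$.

## IV. Best fits at infinity

### A. Confluent functions

Fix $2\le k\le m$. A function $f^\circ$ is *$k$-confluent* if
$$f^\circ(x)=c+\sum_{j=k+1}^m a_j\sigma(\eta_j\cdot\tilde x)+\frac{1}{(k-1)!}\,\partial_t^{k-1}\Big[Q^\circ(t)\,\sigma\big(W^\circ(t)\cdot x+t\big)\Big]_{t=b^\circ}. \tag{5}$$
Here $Q^\circ$ and $W^\circ$ are polynomials of degree less than $k$, with coefficients in $\mathbb R^d$ and $\mathbb R^l$. We require that:

- $Q^\circ(b^\circ)$ and the $a_j$ are nonzero;
- the nodes $\eta^\circ=(W^\circ(b^\circ),b^\circ),\eta_{k+1},\dots,\eta_m$ have nonzero $w$-parts and are pairwise non-proportional.

The last term of (5) is a limit of divided differences, so $f^\circ$ is a limit of networks (1) in which $k$ units merge. These functions are very special. The next theorem shows that they are nevertheless the best fits for an open set of targets.

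### B. Open sets of targets

*Theorem 1:* For $2\le k\le m$ there is a nonempty open set $\mathcal O_{m,k}\subset\mathcal C$ with the following properties.

(a) For every $k$-confluent $f^\circ$ there is a nonzero continuous linear functional $T$ on $\mathcal C$ such that, if $Tr>0$, then $f^\circ+\rho r\in\mathcal O_{m,k}$ for all sufficiently small $\rho>0$.

(b) If $f_0\in\mathcal O_{m,k}$, the infimum $L_*$ is not attained. Along every minimizing sequence, $f(\cdot,\theta)$ converges uniformly to the same $k$-confluent function $f_*$, and $\Lambda$ converges to the same $\Lambda_*$.

(c) If $f_0\in\mathcal O_{m,k}$, there is $H=H(f_0)>0$, given by (17), such that
$$\min_{|\theta|\le B,\ \Lambda}L-L_*\sim H\,B^{-2/(k-1)}\qquad(B\to\infty). \tag{6}$$

By (a), an open half-space of directions leads from each confluent function into $\mathcal O_{m,k}$. These sets also come close to ordinary targets.

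*Corollary 1:* Every network with at most $m-k+1$ units lies in the closure of $\mathcal O_{m,k}$. The targets which, for every $k\ge2$, belong to $\mathcal O_{m,k}$ for infinitely many $m$ form a dense $G_\delta$ subset of $\mathcal C$.

## V. Posterior predictive densities and evidence

In this section $m$, $k$ and $f_0\in\mathcal O_{m,k}$ are fixed, and $n\to\infty$.

### A. Gaussian weight priors

*Theorem 2:* Let $f_0\in\mathcal O_{m,k}$, let the prior of $\theta$ be $N_q(0,\tau^2I)$, and put
$$\epsilon_n=H^{1-1/k}\Big(\frac{k-1}{2\tau^2n}\Big)^{1/k}.$$
Then
$$G_n\sim\epsilon_n,\qquad \Omega_n\sim\frac{k}{k-1}\,n\epsilon_n,\qquad -U_n-L_n(f_*,\Lambda_*)\sim\epsilon_n. \tag{7}$$
A posterior draw satisfies $|\theta|^2\sim2\tau^2n\epsilon_n/(k-1)$. Any weight-decay estimate, that is, any minimizer of $nL_n+|\theta|^2/2\tau^2$, also has $L-L_*\sim\epsilon_n$.

The influence of the prior thus persists at leading order, and the posterior leaves every compact set. For $k\ge3$ the shortfall exceeds the order $n^{-1/2}$ of the sampling error of the empirical score.

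### B. Hierarchical priors

*Theorem 3:* Let $f_0\in\mathcal O_{m,k}$.

(a) Let $\theta\mid\tau\sim N_q(0,\tau^2I)$, where $\tau^{-2}$ has a gamma prior of shape $\nu/2>0$. Then $G_n=O_p(1/n)$ and $\Omega_n=\lambda\log n+O_p(1)$, where
$$\lambda=\frac K2+\frac{k-1}{2}\Big(q+\nu+\frac{k(l-d)}2\Big)>\frac K2. \tag{8}$$

(b) If a fixed proper prior $\pi$ of $\theta$ gives $\Omega_n=O_p(\log n)$, then there is $C$ such that $\pi(|\theta|>B)\ge B^{-C}$ for all large $B$.

### C. Approximations centred at the likelihood maximum

The analytic predictive density of [16] is the Student density $\mathrm{St}_d(y|\hat f(x),\frac{n+1}n\hat\Lambda,2n+2)$, built from the maximum likelihood fit.

*Theorem 4:* Let $f_0\in\mathcal O_{m,k}$.

(a) With probability tending to one, the likelihood has no maximizer, and all maximizing sequences have the same limit $(\hat f,\hat\Lambda)$, with $\hat f$ $k$-confluent. The Student density built from this limit has shortfall $O_p(1/n)$.

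(b) Restrict $\theta$ to a fixed, sufficiently large ball $|\theta|\le B$. With probability tending to one, every maximum likelihood estimate lies on its boundary. Any posterior of $\theta$ carried by the ball is then at $L_1$ distance at least $1$ from every normal density centred at that estimate.

The $L_1$ approximation in [16, Theorem 1] therefore needs an interior optimum, and on $\mathcal O_{m,k}$ enlarging the ball does not provide one. The predictive formula of [16], evaluated at the limiting fit, still outperforms the exact Gaussian-prior predictive by a power of $n$.

## VI. Case studies

### A. An explicit target

Take $l=d=1$, $k=m$ and $f^\circ=\sigma^{(m-1)}$. The proof of Theorem 1 shows that $T(-\sigma^{(m+1)})>0$. Hence, for small $\rho>0$, the target
$$f_0=\sigma^{(m-1)}-\rho\,\sigma^{(m+1)}$$
and all continuous functions close enough to it are learned at rate $n^{-1/m}$ under a Gaussian prior. With ten units, halving the shortfall asymptotically requires 1024 times as many observations.

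### B. Size of the penalty

The largest spectroscopic network of [16] has $l=13$, $d=2$ and $m=7$, so $K/2=58.5$. For this topology and a target in $\mathcal O_{7,2}$, a Gaussian prior gives a penalty of order $\sqrt n$. The hierarchical prior gives $\lambda=121+\nu/2$, more than twice the BIC coefficient.

## VII. Conclusion

For one hidden tanh layer, the absence of a best parameter can be stable under perturbation of the target. On the open sets constructed here, the number $k$ of merging units determines the learning exponent and the order of the evidence penalty under a Gaussian prior. A logarithmic penalty requires prior tails that decay no faster than a power.

The results concern a fixed width, and the shortfall is measured from the best fit of that width. They do not classify all targets, and they do not cover deeper networks.

## Appendix I. Preliminaries

*Proposition 1 (Anderson [1]):* If $\varepsilon$ is a centred Gaussian vector and $A$ is convex and symmetric, then $\Pr(\varepsilon+tv\in A)$ is nonincreasing in $t\ge0$ for every $v$.

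*Proposition 2:* For each $R>0$, the sample means of $\min(\|y-f(x,\theta)\|_\Lambda^2,R)$ converge almost surely to their expectations, uniformly over $\theta\in\mathbb R^q$ and positive semidefinite $\Lambda$.

Indeed, the subgraphs of these functions form a family definable in the real exponential field. That field is o-minimal [23], so the family has finite VC dimension [18, Ch. 5]. A bounded VC-subgraph class obeys the uniform law of large numbers [19, Theorems 2.4.3 and 2.6.7].

Two elementary facts are also used. A distribution with finite support is a finite combination of derivatives of point masses. A nonzero real exponential sum with $r$ terms has fewer than $r$ real zeros.

## Appendix II. Proofs

In inequalities, $c$ and $C$ denote positive constants that may change from line to line.

### A. Networks near a confluent function

Call a finite set of nodes *admissible* if their $w$-parts are nonzero and no two are opposite. The first lemma extends to all derivatives a familiar independence property of sigmoidal units, by the usual consideration of complex poles (see, e.g., [2]).

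*Lemma 1:* Let $\mu$ be an $\mathbb R^d$-valued distribution in $\eta$, supported on an admissible set. If $c+\langle\mu,\sigma(\eta\cdot\tilde x)\rangle=0$ on $\mathcal X$, then $\mu=0$ and $c=0$.

*Proof:* Take $d=1$, working by coordinates. We have
$$\langle\mu,\sigma(\eta\cdot\tilde x)\rangle=\sum_{j,p}R_{jp}(x)\,\sigma^{(p)}(\eta_j\cdot\tilde x),\qquad R_{jp}=\sum_{|\alpha|=p}c_{j\alpha}\tilde x^\alpha,$$
where the $c_{j\alpha}$ are the coefficients of $\mu$. The polynomial $R_{jp}$ vanishes only if its coefficients do. The assumed identity extends meromorphically to $\mathbb C^l$.

Suppose $\mu\ne0$. Choose $\eta_j$ in its support with $|w_j|$ maximal, and the largest $p$ with $R_{jp}\neq0$. The poles of unit $j$ lie on the hyperplanes $\mathcal H_{jr}=\{\eta_j\cdot\tilde x=\mathrm i\pi r/2\}$, $r$ odd.

If $\mathcal H_{jr}=\mathcal H_{j'r'}$ for another node of the support, then $\eta_{j'}=(r'/r)\eta_j$, and $0<|r'/r|<1$. When $r$ is prime, it is the reduced denominator of this ratio, so each $j'$ excludes at most one prime. For every other odd prime, no other unit can cancel the pole of order $p+1$, and $R_{jp}$ must vanish on $\mathcal H_{jr}$. A polynomial vanishing on infinitely many hyperplanes is zero, a contradiction. ∎

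Fix a $k$-confluent $f^\circ$. We describe the merging units by the polynomial whose roots are their biases, in the spirit of the treatment of confluent exponential sums [6]. Let
$$\xi=\big(c,(a_j,\eta_j)_{j>k},Q,W,P\big)\in\mathbb R^q,$$
with $Q,W$ real of degree less than $k$ and $P$ real and monic of degree $k$. Put
$$F_\xi(x)=c+\sum_{j>k}a_j\sigma(\eta_j\cdot\tilde x)+\frac1{2\pi\mathrm i}\oint\frac{Q(t)\,\sigma(W(t)\cdot x+t)}{P(t)}\,dt,$$
the contour being a small fixed circle about $b^\circ$.

Let $\xi^\circ$ consist of the data of (5) and $P^\circ=(t-b^\circ)^k$. Then $F_{\xi^\circ}=f^\circ$, and $F_\xi(x)$ is real and jointly analytic for $\xi$ near $\xi^\circ$ and $x\in\mathcal X$. If $P$ has distinct real roots $b_1,\dots,b_k$, then $F_\xi$ is the network (1) with
$$a_j=Q(b_j)/P'(b_j),\qquad w_j=W(b_j),\qquad j\le k. \tag{9}$$

*Lemma 2:* The $q$ partial derivatives of $F_\xi$ at $\xi^\circ$ are linearly independent.

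*Proof:* Suppose that the derivative in a direction $\dot\xi$ vanishes. By Lemma 1, $\dot c=0$ and $\dot a_j=0$, $\dot\eta_j=0$ for $j>k$. Also, for every polynomial $g(w,b)$,
$$\operatorname{Res}_{t=b^\circ}\Big[\frac{\dot Q\,g+Q^\circ\,(\dot W\cdot\nabla_wg)}{P^\circ}-\frac{Q^\circ\dot P\,g}{(P^\circ)^2}\Big]=0,$$
with $g$ and $\nabla_wg$ evaluated at $(W^\circ(t),t)$. Taking $g=(b-b^\circ)^{k+r}$, $0\le r<k$, shows that $P^\circ$ divides $Q^\circ\dot P$. Since $Q^\circ(b^\circ)\ne0$ and $\deg\dot P<k$, we get $\dot P=0$. Then $g=(b-b^\circ)^r$ gives $\dot Q=0$. Multiplying these last test functions by the coordinates of $w$ gives $\dot W=0$. ∎

The next lemma excludes every other way of approaching $f^\circ$, without any bound on the weights.

*Lemma 3:* Let networks $f_N$ with $m$ units converge to $f^\circ$ in measure. For large $N$, after permutations and sign changes of the units, their parameters are given by (9) for some $\xi_N\to\xi^\circ$.

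*Proof:* It suffices to show that every subsequence has a further subsequence with this property. We therefore pass to subsequences freely, and assume convergence almost everywhere.

*Step 1: no node escapes.* Each node $\eta_{jN}$ either converges, or diverges with a limiting direction. Choose a ball in $\mathcal X$ that avoids the hyperplanes defined by these directions. After sign changes, $Y_{jN}=\exp(-2\eta_{jN}\cdot\tilde x)$ tends to zero on the ball for each divergent node.

Unit $j$ has activation $(1-Y_{jN})/(1+Y_{jN})$. We clear denominators, a device also used in [5]. On the ball, $S_N=\prod_j(1+Y_{jN})$ tends to $S=\prod(1+Y_j)$, the last product running over the convergent nodes.

By Fubini's theorem, a generic segment $x=x_0+te$ in the ball has three properties:

- $f_N\to f^\circ$ almost everywhere on it;
- the affine functions $\eta\cdot\tilde x$ of $t$, for the nodes $\eta$ of $f^\circ$, are nonconstant and have distinct zeros;
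- $1+W^{\circ\prime}(b^\circ)\cdot x$ is not identically zero on it.

Any coordinate $h_N$ of $S_Nf_N$ is a real exponential sum in $t$ with at most $2^m$ terms. Its derivative is identically zero or has fewer than $2^m$ zeros. Along a subsequence, all $h_N$ are thus monotone on one fixed interval. Between two points of convergence in that interval they are uniformly bounded, so they converge as distributions.

Each $h_N$ solves a linear differential equation of order at most $2^m$ with constant coefficients, whose coefficient vector we normalize to length one. The limit therefore solves a nontrivial equation of the same kind, and extends to an entire function. Hence the meromorphic function $Sf^\circ$ of $t$ is entire.

Now $f^\circ$ has simple poles on $m-k$ distinct vertical lines of the $t$-plane, one for each $\eta_j$, $j>k$. On one further line it has poles of order exactly $k$. They come from the term
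$$Q^\circ(b^\circ)\,\big(1+W^{\circ\prime}(b^\circ)\cdot x\big)^{k-1}\sigma^{(k-1)}(\eta^\circ\cdot\tilde x)/(k-1)!,$$
whose affine factor has no nonreal zero. Each factor $1+Y_j$ has only simple zeros, all on one vertical line, and none if $w_j=0$. So $S$ needs $m$ factors with $w_j\ne0$. All nodes therefore converge, and their limits have nonzero $w$-parts.

*Step 2: the weights converge as distributions.* Change signs so that the limit nodes, together with the nodes of $f^\circ$, form an admissible set. Put
$$\mu_N=\sum_ja_{jN}\delta_{\eta_{jN}},\qquad M_N=|c_N|+\max_\alpha|\langle\mu_N,\eta^\alpha\rangle|,$$
where $\alpha$ runs over multi-indices with all entries less than $m$.

Interpolate a smooth $g$ on the product grid generated by the nodes, by Newton's formula with repetitions allowed. The interpolant has degree less than $m$ in each variable. Its coefficients are bounded by $C\|g\|_{C^r}$ on a fixed box, with $r=(m-1)(l+1)$. Hence $|\langle\mu_N,g\rangle|\le CM_N\|g\|_{C^r}$.

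If $M_N\to\infty$, a subsequence of $(c_N,\mu_N)/M_N$ has a nonzero limit, supported on the limit nodes, which represents the zero function. This contradicts Lemma 1. So $(c_N,\mu_N)$ converges along a subsequence, and Lemma 1 identifies the limit with the data of (5). In particular, the part $\mu_N'$ of $\mu_N$ whose nodes tend to $\eta^\circ$ satisfies, for polynomials $g$,
$$\langle\mu_N',g\rangle\to\operatorname{Res}_{t=b^\circ}\frac{Q^\circ(t)\,g(W^\circ(t),t)}{P^\circ(t)}. \tag{10}$$

*Step 3: recovery of $\xi_N$.* Suppose the nodes of $\mu_N'$ have fewer than $k$ distinct biases. Then some monic polynomials $g_N(b)$ of degree $k-1$ vanish at all of them and tend to $(b-b^\circ)^{k-1}$. By (10), $0=\langle\mu_N',g_N\rangle\to Q^\circ(b^\circ)$, which is false.

Each $\eta_j$, $j>k$, attracts at least one node. So it attracts exactly one, whose output weight tends to $a_j$, and $\mu_N'$ has exactly $k$ nodes, with distinct biases. These determine $P_N,Q_N,W_N$ through (9), and $P_N\to P^\circ$. Lagrange's formula and (10) give
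$$Q_N(t)=\Big\langle\mu_N',\frac{P_N(t)-P_N(b)}{t-b}\Big\rangle\to Q^\circ(t).$$

Finally, write a coordinate of $W_N-W^\circ$ as $\sum_{r'<k}\alpha_{r'}(b-b^\circ)^{r'}$. Apply (10) to that coordinate of $(w-W^\circ(b))(b-b^\circ)^r$. This gives
$$\sum_{r'<k}\alpha_{r'}\,\langle\mu_N',(b-b^\circ)^{r+r'}\rangle\to0,\qquad 0\le r<k.$$
Take an output coordinate in which $Q^\circ(b^\circ)\neq0$. The limiting matrix of this system vanishes for $r+r'\ge k$ and has a nonzero antidiagonal, so it is invertible. Thus $W_N\to W^\circ$. ∎

### B. Coordinates and localization

Write
$$P(t)=(t-\beta)^k-\frac s2(t-\beta)^{k-2}+\sum_{j=3}^ke_j(t-\beta)^{k-j}.$$
We use coordinates $\omega=(u,s,e)$ for $(\xi,\Lambda)$, where $u\in\mathbb R^{K-k+1}$ collects $\beta$, $\Lambda$ and all remaining entries. For $k=2$, $e$ is absent.

Let $V$ be a small closed ball about $\omega^\circ=(\xi^\circ,\Lambda_0)$ in these coordinates. Let $V_{\rm re}$ be the subset where all roots of $P$ are real, and $V_+$ the subset where they are also distinct. On $V_{\rm re}$ we have $s\ge0$, and the ordered roots are
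$$b_j=\beta+\sqrt s\,z_j,\qquad \sum z_j=0,\quad\sum z_j^2=1.$$
Hence $|e|\le Cs^{3/2}$, and $\delta_V=\sup|e|/s$, taken over $V_{\rm re}\cap\{s>0\}$, tends to zero as $V$ shrinks.

Say that $(\theta,\Lambda)$ lies *over* $V$ if, up to permutations and sign changes, it is given by (9) for some $\omega\in V_+$. For small $V$ these parameters form $m!\,2^m$ copies of $V_+$, related by isometries of $\theta$. We identify the copies with $V_+$.

*Lemma 4:* There are $\zeta>0$ and a neighbourhood of $f^\circ$ such that, for $f_0$ in this neighbourhood,
$$L\ge L(f_0,\Lambda_0)+2\zeta$$
at every parameter not over $V$. With probability tending to one, the same bound holds for $L_n$ and for all $n$ leave-one-out means.

*Proof:* Let $\psi_R(v,\Lambda)=\mathrm E\min(\|\varepsilon+v\|_\Lambda^2,R)$. By Proposition 1, it is nondecreasing along rays in $v$. Proposition 2 applies simultaneously to all leave-one-out samples, since a deletion changes a truncated mean by at most $R/(n-1)$.

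First take $R=1$ and let $\Lambda$ range over the orthogonal projections of rank one. This shows that the second-moment matrix of the residuals is at least $c_0I$ for every $\theta$, with $c_0>0$ depending only on $\Sigma_0$. The bound holds in the population and, with probability tending to one, in the samples. The loss is then at least $\frac12(c_0\operatorname{tr}\Lambda-\log|\Lambda|)$. This exceeds $L(f_0,\Lambda_0)+1$ outside a compact set $\mathcal K$ of positive definite matrices. Neither $L(f_0,\cdot)$ nor $\mathcal K$ depends on $f_0$.

There is $c_1>0$, depending only on $\mathcal K$, with the following property. For each $\zeta>0$ and large $R$,
$$\psi_R(v,\Lambda)\ge\operatorname{tr}(\Lambda\Sigma_0)+2c_1\min(|v|^2,1)-\zeta,\qquad\Lambda\in\mathcal K.$$
This follows from Dini's theorem for $|v|\le1$, and from monotonicity along rays for $|v|>1$. So for $\Lambda\in\mathcal K$ the population loss, and with probability tending to one the sample losses, are at least
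$$L(f_0,\Lambda)+c_1\mathrm E\min(|f(x,\theta)-f_0(x)|^2,1)-\zeta.$$

By Lemma 3, and because $\Lambda_0$ is the unique minimizer of $L(f_0,\cdot)$, there is $\zeta\in(0,\frac12]$ such that
$$L(f_0,\Lambda)-L(f_0,\Lambda_0)+c_1\mathrm E\min(|f(x,\theta)-f^\circ(x)|^2,1)\ge4\zeta$$
whenever $\Lambda\in\mathcal K$ and $(\theta,\Lambda)$ is not over $V$. Replacing $f^\circ$ by a sufficiently close $f_0$ changes the left side by at most $\zeta$. ∎

### C. Proof of Theorem 1 and Corollary 1

Write $L(\omega)=L(F_\xi,\Lambda)$. This function is smooth in $\omega$ and quadratic in $f_0$. For $f_0=f^\circ$ it is minimal at $\omega^\circ$. Its Hessian there is block diagonal in $(\xi,\Lambda)$. The $\xi$-block is the Gram matrix of the derivatives of $F$ for the inner product $\langle g,h\rangle_0=\mathrm E[g'\Lambda_0h]$. By Lemma 2, the Hessian is positive definite.

Take $V$ so small that the Hessian is positive definite throughout $V$. This persists for $f_0$ near $f^\circ$. The implicit function theorem gives a point $\omega_*=(u_*,0,0)$, depending smoothly on $f_0$ and equal to $\omega^\circ$ at $f^\circ$, with $\partial_uL(\omega_*)=0$. Put
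$$\kappa=\partial_sL(\omega_*),\qquad\kappa'=\partial_eL(\omega_*).$$

Choose an open neighbourhood of $f^\circ$ on which these statements and Lemma 4 hold, $\omega_*$ is interior to $V$, and $L(\omega_*)<L(f_0,\Lambda_0)+\zeta$. Let $\mathcal O(f^\circ,V)$ be its open subset defined by
$$\kappa>2\delta_V|\kappa'|. \tag{11}$$
For $k=2$ this reads $\kappa>0$. Define $\mathcal O_{m,k}$ as the union of these sets over all $f^\circ$ and all sufficiently small $V$.

*Part (a).* Let $\chi$ be the component of $\partial_sF$ at $\xi^\circ$ that is orthogonal, for $\langle\cdot,\cdot\rangle_0$, to all the derivatives $\partial_uF$. By Lemma 2, $\chi\ne0$. Set $Tr=-\langle r,\chi\rangle_0$.

For $f_0=f^\circ+\rho r$ we have $\partial_\xi L(\omega^\circ)=-\rho\langle r,\partial_\xi F\rangle_0$ and $\partial_\Lambda L(\omega^\circ)=O(\rho^2)$. Linearizing the equation $\partial_uL(\omega_*)=0$ gives
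$$\kappa=\rho\,Tr+O(\rho^2),\qquad\kappa'=O(\rho).$$
These expansions do not depend on $V$. If $Tr>0$, choosing first $V$ and then $\rho$ small yields (11).

In particular $T(-\partial_sF)=\langle\chi,\chi\rangle_0>0$. In Section VI-A, $Q^\circ=(m-1)!$, $W^\circ=1$ and $b^\circ=0$, so $\partial_sF=\sigma^{(m+1)}/(2m(m+1))$. This proves the assertion made there.

*Part (b).* From now on, fix $f_0\in\mathcal O(f^\circ,V)$. Put $v=u-u_*$ and $D=L-L(\omega_*)$. On $V$, the function $D$ equals $\kappa s+\kappa'\cdot e$ plus a remainder between $c|\omega-\omega_*|^2$ and $C|\omega-\omega_*|^2$. On $V_{\rm re}$, (11) gives $|\kappa'\cdot e|\le\kappa s/2$. Hence, on $V_{\rm re}$,
$$c(|v|^2+s)\le D\le C(|v|^2+s), \tag{12}$$
$$c|v|^2-Cs^{3/2}\le D-\kappa s\le C|v|^2+Cs^{3/2}. \tag{13}$$

By Lemma 4, $D\ge\zeta$ at parameters not over $V$. The point $\omega_*$ is a limit of points of $V_+$, on which $s>0$. So $L_*=L(\omega_*)$ is not attained, and every minimizing sequence converges to $\omega_*$ in these coordinates. The corresponding function $f_*$ is $k$-confluent, because the conditions following (5) are open.

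*Part (c).* Put
$$\Gamma(z)=\sum_{j}\prod_{i\ne j}(z_j-z_i)^{-2},\qquad \gamma=\min\Gamma>0, \tag{14}$$
the minimum being over $\sum z_j=0$, $\sum z_j^2=1$. Let $a_*=|Q(\beta)|$ at $\omega_*$. By (9), on $V_+$,
$$c\,\Gamma(z)s^{1-k}\le|\theta|^2\le C\,\Gamma(z)s^{1-k}, \tag{15}$$
$$|\theta|^2=\big(a_*^2+O(|v|+\sqrt s)\big)\,\Gamma(z)\,s^{1-k}. \tag{16}$$

As $B\to\infty$, minimizers over $|\theta|\le B$ tend to $\omega_*$. By (16) they have $s\ge(1-o(1))(a_*^2\gamma/B^2)^{1/(k-1)}$. This value is asymptotically achieved with $v=0$ and $\Gamma(z)=\gamma$. Now (13) gives (6), with
$$H=\kappa\,(a_*^2\gamma)^{1/(k-1)}. \tag{17}$$

*Corollary 1.* In (5), take $W^\circ$ constant and $Q^\circ(t)=a(t-b^\circ)^{k-1}+a'$, with $a'$ small and nonzero. The last term is then close to an arbitrary single unit. After small perturbations of the nodes and output weights, any network with at most $m-k+1$ units is thus a limit of $k$-confluent functions. By (a), it lies in the closure of $\mathcal O_{m,k}$. Networks are dense in $\mathcal C$ [7], so each set $\bigcup_{m\ge m_0}\mathcal O_{m,k}$ is open and dense. Baire's theorem concludes the proof. ∎

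### D. Three auxiliary estimates

*The sample loss.* Put $D_n=L_n-L_n(\omega_*)$. Call a sample *$M$-regular* if:

- $D_n\ge\zeta/2$ at every parameter not over $V$;
- (12) and (13) hold for $D_n$, with suitable fixed constants, up to additive errors $M/n$.

For any $\alpha>0$ there is $M$ such that, for large $n$, the sample and its $n$ leave-one-out subsamples are all $M$-regular with probability at least $1-\alpha$.

To see this, note that $\varphi$ and its $\omega$-derivatives up to order three are bounded on $V$ by $C(1+|y|^2)$, and that $\max_i|y_i|^2=O_p(\log n)$. So, uniformly over the $n+1$ samples, $L_n$ and its first two derivatives converge uniformly on $V$, and $g_n=\nabla L_n(\omega_*)-\nabla L(\omega_*)=O_p(n^{-1/2})$. The first condition follows from Lemma 4. For the second, the Taylor expansion used for (12) and (13) acquires one extra term, and
$$|g_n\cdot(\omega-\omega_*)|\le\tfrac c2|v|^2+C|g_n|^2+C|g_n|s.$$
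The last summand is $o_p(1)s$, which suffices for (12). It is also at most $C(|g_n|^2+s^2)$, which suffices for (13).

It is therefore enough to argue for $M$-regular samples with $M$ fixed. For these, $nD_n\ge-M$ at every parameter.

*The volume element.* Let $\Delta(z)=\prod_{i<j}|z_i-z_j|$. For fixed roots, the map $W\mapsto(w_j)$ in (9) has Jacobian $\Delta(b)^l$. The map $Q\mapsto(a_j)$ has Jacobian $\Delta(b)^{-d}$, since $\prod_j|P'(b_j)|=\Delta(b)^2$. Polar coordinates for the centred roots then give
$$d\theta\,d\Lambda=\text{const}\cdot\Delta(z)^{l-d}\,s^{(l-d)k(k-1)/4+(k-3)/2}\,du\,ds\,dz. \tag{18}$$
Here $dz$ is surface measure, or counting measure if $k=2$.

*The predictive density.* Let $p_0$ be the true conditional density and $p_*$ that of $(f_*,\Lambda_*)$. Stationarity in $\Lambda$ gives
$$\Lambda_*^{-1}=\Sigma_0+\mathrm E[(f_0-f_*)(f_0-f_*)'].$$
Change output coordinates so that $\Sigma_0=I$. On the kernel of the last matrix, $f_0-f_*$ has no component and the two Gaussian laws agree. On its range, $p_*$ has strictly larger covariance and the means differ by a bounded amount. Hence $p_0/p_*$ is bounded.

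It follows that $I(\theta,\Lambda)=\mathrm E_{x,y}[p_{\theta,\Lambda}/p_*]$ is bounded over all parameters, and is a smooth function of $\omega$ on $V$. Since $I(\omega_*)=1$ and $\nabla I(\omega_*)=-\nabla L(\omega_*)$,
$$1-I=D+O(|\omega-\omega_*|^2)\quad\text{on }V. \tag{19}$$

Let $\Pi$ be the posterior and $\Pi_A$ its normalized restriction to a set $A$. The inequality $-\log t\ge1-t$ and Jensen's inequality give, respectively,
$$\int(1-I)\,d\Pi\ \le\ G_n\ \le\ \int D\,d\Pi_A-\log\Pi(A). \tag{20}$$

### E. Proof of Theorem 2

Put $r_n=n\epsilon_n$, $s_n=\epsilon_n/\kappa$ and $\Psi_n=nD_n+|\theta|^2/2\tau^2$. By (17),
$$\frac{a_*^2\gamma\,s_n^{1-k}}{2\tau^2}=\frac{r_n}{k-1}.$$
For $0<\delta<1$, let $A=A_\delta$ be the subset of $V_+$ where
$$|s/s_n-1|\le\delta,\qquad|v|^2\le\delta s_n,\qquad\Gamma(z)\le(1+\delta)\gamma.$$

*Evidence and concentration.* For $C_1$ and $n$ large, regularity gives $\Psi_n\ge3r_n$ at parameters not over $V$, and also where $|v|^2+s\ge C_1s_n$. Elsewhere, (13) and (16) give, uniformly,
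$$\frac{\Psi_n}{r_n}\ge(1-o(1))\Big[\frac s{s_n}+\frac{\Gamma(z)}{(k-1)\gamma}\Big(\frac s{s_n}\Big)^{1-k}\Big]+c\,\frac{|v|^2}{s_n}-o(1).$$
The bracket has minimum $k/(k-1)\le2$, approached only when $s/s_n\to1$ and $\Gamma\to\gamma$. Thus $\Psi_n/r_n\ge k/(k-1)-o(1)$ everywhere. Outside $A$, for large $n$, we have $\Psi_n/r_n\ge k/(k-1)+c_\delta$ with $c_\delta>0$.

These bounds can be integrated. For $0<\alpha<1$,
$$e^{-\Psi_n}\le e^{M}\,e^{-(1-\alpha)\Psi_n}\,e^{-\alpha|\theta|^2/2\tau^2},$$
and the last factor is integrable against $d\theta$ and the prior of $\Lambda$.

In the other direction, consider the set where $|v|\le n^{-1/2}$, $1\le s/s_n\le1+\alpha$ and $\Gamma\le(1+\alpha)\gamma$. There $\Psi_n/r_n\le k/(k-1)+C\alpha+o(1)$. By (18), its volume is at least a negative power of $n$, and the prior density of $\Lambda$ is bounded below on it.

Since $\log n=o(r_n)$ and $\alpha$ is arbitrary,
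$$\Omega_n\sim\frac k{k-1}r_n,\qquad 1-\Pi(A)\le e^{-c_\delta r_n/2}\quad\text{for large }n. \tag{21}$$
Only regularity was used. So the last bound also holds, uniformly in $i$, for the posteriors $\Pi_{-i}$ given $Z_{n-1}(i)$. The same estimates place every minimizer of $\Psi_n$ in $A$.

*Prediction.* On $A$, for large $n$,
$$D=\epsilon_n(1+O(\delta)),\qquad D_n=\epsilon_n(1+O(\delta)),\qquad|\omega-\omega_*|^2=O(\delta\epsilon_n). \tag{22}$$
Since $I$ is bounded, (19)–(22) give $G_n=\epsilon_n(1+O(\delta))$. As $\delta$ is arbitrary, $G_n\sim\epsilon_n$. The assertion on weight decay follows from (22), and that on $|\theta|^2$ from (16).

*Sample reuse.* Let $h_i(\omega)=\varphi(\omega;x_i,y_i)-\varphi(\omega_*;x_i,y_i)$. Bayes' formula gives the identity
$$\frac{p(y_i|x_i,Z_{n-1}(i))}{p_*(y_i|x_i)}=\frac{\Pi_{-i}(A)}{\Pi(A)}\Big(\int e^{h_i}\,d\Pi_A\Big)^{-1}.$$
On $A$ we have $|h_i|\le C(1+|y_i|^2)|\omega-\omega_*|$, which tends to zero in probability, uniformly in $i$. Therefore
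$$\log\int e^{h_i}d\Pi_A=\int h_i\,d\Pi_A+O\Big(\int h_i^2\,d\Pi_A\Big).$$
Average over $i$ and use (21), (22) and the law of large numbers for $(1+|y_i|^2)^2$. With probability tending to one on the regular samples,
$$-U_n-L_n(\omega_*)=\int D_n\,d\Pi_A+O(\delta\epsilon_n)=\epsilon_n(1+O(\delta)).$$
This proves (7). ∎

### F. Proof of Theorem 3

(a) The marginal prior density of $\theta$ lies between constant multiples of $(1+|\theta|)^{-q-\nu}$. By (15) and (18), the prior on $V_+$ lies between constant multiples of
$$\Gamma(z)^{-(q+\nu)/2}\Delta(z)^{l-d}\,s^{\lambda_1-1}\,du\,ds\,dz,\qquad \lambda_1=\frac{k-1}2\Big(q+\nu+1+\frac{k(l-d)}2\Big).$$
The inequality of arithmetic and geometric means gives $\Gamma\ge k\Delta^{-4/k}$. Since $q>kd$, the factor in $z$ is bounded, $\lambda_1>0$, and the inequality in (8) holds.

For a regular sample, $e^{-nD_n}$ lies on $V_+$ between $e^{-M-Cn(|v|^2+s)}$ and $e^{M-cn(|v|^2+s)}$. Rescale $v$ by $n^{-1/2}$ and $s$ by $n^{-1}$. The prior integral of $e^{-nD_n}$ over $V_+$ then has exact order
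$$n^{-(K-k+1)/2-\lambda_1}=n^{-\lambda}.$$
The remaining parameters contribute at most $e^{-n\zeta/2}$. Hence $\Omega_n=\lambda\log n+O_p(1)$.

The same rescaling gives $\int_{V_+}(|v|^2+s)\,d\Pi=O(1/n)$. Then (12), (19) and (20), with $A=V_+$, yield $G_n=O_p(1/n)$.

(b) For $B\ge1$, regularity and (15) give $nD_n\ge cnB^{-2/(k-1)}-M$ on $|\theta|\le B$. Thus
$$e^{-\Omega_n}\le e^M\big[\exp(-cnB^{-2/(k-1)})+\pi(|\theta|>B)\big].$$
Take $B=n^{(k-1)/4}$, so that the first term in the bracket is $e^{-c\sqrt n}$. If $\Omega_n=O_p(\log n)$, the second must be at least $n^{-C}$ for all large $n$. Monotonicity in $B$ completes the proof. ∎

### G. Proof of Theorem 4

(a) With probability tending to one, $L_n$ is uniformly strongly convex on $V$. Also $\partial_uL_n(\omega_*)=O_p(n^{-1/2})$. So there is $\hat\omega=(\hat u,0,0)$ with $\partial_uL_n(\hat\omega)=0$ and $\hat u-u_*=O_p(n^{-1/2})$.

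The strict inequality (11) carries over to $\nabla L_n(\hat\omega)$. As in (12),
$$L_n(\omega)-L_n(\hat\omega)\ge c(|u-\hat u|^2+s)\quad\text{on }V_{\rm re}.$$
Parameters not over $V$ have a loss larger by at least $\zeta/2$. Hence the infimum of $L_n$ is not attained, and all minimizing sequences tend to $\hat\omega$.

By (12), $D(\hat\omega)=O_p(1/n)$. The logarithms of the Student density and of the normal density with the same $(\hat f,\hat\Lambda)$ differ by $O((1+|y|^4)/n)$, uniformly on $V$. This gives the stated shortfall.

(b) For fixed $u$ and $z$, each $e_j$ is proportional to $s^{j/2}$. The derivative of $L$ in $s$ along this curve is therefore
$$\partial_sL+\sum_{j\ge3}\frac{j\,e_j}{2s}\,\partial_{e_j}L.$$
It exceeds $\kappa/2$ at the points of $V_+$ in a small open neighbourhood of $\omega_*$. With probability tending to one, the corresponding derivative of $L_n$ is positive there, so $L_n$ has no local minimum at these network parameters.

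For large $B$, the ball contains a point of $V_+$ at which $D$ is as small as desired. By regularity, every minimizer of $L_n$ over the ball then lies in that neighbourhood, with probability tending to one. It cannot be interior to the ball.

A normal law centred on the boundary gives the ball mass at most $1/2$, whereas the posterior gives it mass one. Their $L_1$ distance is thus at least $1$. ∎
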